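\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf The Exact Windup Threshold Of A High Order Tuner With A Time-Varying Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the learning rate matrix in the discrete-time high order tuner of Cui and Annaswamy stays bounded. In recursive least squares with forgetting, a bounded regressor keeps the covariance bounded exactly when it is persistently exciting. The tuner uses a heavier normalization to accommodate momentum, and the question is whether this equivalence survives. It does not. We prove that the learning rate is bounded if and only if $\lambda(1-\kappa/\eta)^{\rho}<1$, where $\lambda,\kappa,\eta$ are hyperparameters and $\rho$ measures how often, per dimension, the least excited subspace is excited. The amplitude of the excitation plays no role. With $n$ parameters, the worst-case learning rate is of exact order $\delta^{-n}$ at distance $\delta$ below the threshold, and of exact order $k^n$ on it. For random regressors we find the growth exponent of every eigenvalue and the exact range of bounded moments. Below the threshold the tuner is input-to-state stable. On or above it, a sparse change of the regressor and a summable disturbance make the estimates unbounded.
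\end{abstract}

\section{Introduction}

An online parameter estimator that discounts old data must keep its gain from growing without bound, a failure known as windup. For recursive least squares (RLS) with forgetting, it is known exactly when this happens. Persistent excitation bounds the covariance for every forgetting factor \cite{johnstone}, and for bounded regressors it is also necessary \cite[Propositions 4 and 5]{goel}.

Cui and Annaswamy \cite{cui} combined an RLS-like learning rate with the Heavy Ball method \cite{polyak}. To obtain a Lyapunov function for the resulting high order tuner (HT), they made the normalization coefficient $\eta$ larger than the coefficient $\kappa$ of the rank-one correction. In RLS the two are equal. The only upper bound on this learning rate that we know of is \cite[Lemma 4.1]{cui}, which asks for a high enough level of excitation. As shown in Section \ref{sec:alg}, its hypothesis cannot hold for any tuning allowed by the stability theorem of the same paper.

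The inverse of the learning rate is a recursive relative of the Student-$t$ M-estimator of scatter. The batch estimator exists when no subspace contains too much of the data \cite{kent}. The batch iteration for Tyler's estimator at and beyond the corresponding threshold is studied in \cite{zhang,lerman}, and diverging gradient descent for related scaling problems is studied in \cite{hirai}. These works iterate a fixed map that decreases a fixed geodesically convex function. Here each sample is used once, the sequence is arbitrary, and the steps are not small. Averaging the recursion gives the wrong threshold (Remark \ref{rem:avg}).

We therefore ask which regressors keep the learning rate of the HT bounded. Our main result is a necessary and sufficient condition, valid for every bounded regressor and including the boundary case. When $\eta>\kappa$, one sample can shrink the learning rate by at most a fixed factor in one direction, however large the sample is. This gives an obstruction for each subspace of the parameter space. The main work is to show that there are no other obstructions, even though the eigenvectors of the learning rate move. We do this with a Lyapunov function built from partial sums of the logarithms of the eigenvalues. The same function gives sharp growth orders, all the growth exponents for stationary ergodic regressors, and the moment threshold for independent ones.

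Section \ref{sec:prob} defines the measure of excitation, and Section \ref{sec:alg} recalls the algorithm. The results are proved in Section \ref{sec:stab} and applied to the example of \cite{cui} in Section \ref{sec:num}. Section \ref{sec:con} concludes.

\section{Problem Statement}\label{sec:prob}

Consider the linear regression
\begin{equation}\label{eq:model}
y_k=\phi_k^\top\theta^*+w_k,\qquad k\ge1,
\end{equation}
where $\theta^*\in\mathbb R^n$ is unknown, $\phi_k$ is the regressor and $w_k$ is a disturbance. The plant models of \cite{cui} have this form with $w_k=0$. The goal is to decide from the regressor whether the learning rate defined in Section \ref{sec:alg} is bounded, and how fast it grows if it is not.

The eigenvalues of a positive definite matrix $A$ are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$, and $\sigma_{n+1}(A)=0$. If the columns of $U$ are an orthonormal basis of a subspace $W$, we write $P_W=UU^\top$ and $A|_W=U^\top AU$. We also write $x^+=\max\{x,0\}$.

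\begin{definition}\label{def:pe}
The regressor is persistently exciting (PE) with window $T$ if there are $\epsilon_1,\epsilon_2>0$ such that
\[
\epsilon_1I\le\sum_{i=k+1}^{k+T}\phi_i\phi_i^\top\le\epsilon_2I\qquad\text{for all }k\ge0 .
\]
\end{definition}

\begin{definition}[Excitation rate]\label{def:rho}
A sample $\phi_i$ is said to $\epsilon$-excite a subspace $W$ if $\|P_W\phi_i\|\ge\epsilon\max\{1,\|\phi_i\|\}$. Let
\begin{align*}
\nu_d(k,T,\epsilon)&=\min_{\dim W=d}\#\{i:\ k<i\le k+T,\ \phi_i\ \epsilon\text{-excites }W\},\\
r(k,T,\epsilon)&=\min_{1\le d\le n}\frac{\nu_d(k,T,\epsilon)}{d}.
\end{align*}
The excitation rate of the regressor is
\begin{equation}\label{eq:rho}
\rho=\sup_{T\ge1,\ \epsilon>0}\ \liminf_{k\to\infty}\frac{r(k,T,\epsilon)}{T}.
\end{equation}
\end{definition}

Since $\nu_n\le T$, we have $0\le\rho\le1/n$. The rate does not change if the regressor is multiplied by a nonzero constant or if finitely many samples are altered. Moreover $r(k,T+T',\epsilon)\ge r(k,T,\epsilon)+r(k+T,T',\epsilon)$, so the supremum in \eqref{eq:rho} may be restricted to arbitrarily large $T$.

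\section{The Algorithm}\label{sec:alg}

The HT of \cite{cui} is
\begin{align}
\theta_{k+1}&=\theta_k-\beta(\theta_k-\vartheta_k),\label{eq:theta}\\
\vartheta_{k+1}&=\vartheta_k-\frac{F_k\phi_k}{\N_k}\left(\phi_k^\top\theta_{k+1}-y_k\right),\label{eq:vartheta}\\
F_k&=\lambda\left(F_{k-1}-\kappa\frac{F_{k-1}\phi_k\phi_k^\top F_{k-1}}{\N_k}\right),\label{eq:F}
\end{align}
where $\N_k=1+\eta s_k$, $s_k=\phi_k^\top F_{k-1}\phi_k$, $F_0>0$ and $0<\beta<2$. For $\lambda=1$ the matrix $F_k$ is nonincreasing, and for $\eta=\kappa$ it is a multiple of an RLS covariance. We therefore assume throughout that $\lambda>1$ and $\eta>\kappa>0$, and we set
\[
q=1-\frac{\kappa}{\eta}\in(0,1),\qquad g=\log\frac1q,\qquad R_k=F_k^{-1}.
\]
The inequality $F_{k-1}\phi_k\phi_k^\top F_{k-1}\le s_kF_{k-1}$ and the matrix inversion lemma give
\begin{gather}
\lambda qF_{k-1}\le F_k\le\lambda F_{k-1},\label{eq:step}\\
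R_k=\frac1\lambda\left(R_{k-1}+\frac{\kappa\,\phi_k\phi_k^\top}{1+q\eta s_k}\right),\label{eq:R}\\
\|R_k\|\le\|R_0\|+\kappa\sum_{i=1}^k\lambda^{i-k-1}\|\phi_i\|^2.\label{eq:Rbound}
\end{gather}

We call the tuning \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac{\kappa}{\lambda q}+\frac{4\lambda}{\eta}\le2,\qquad
a:=\max\left\{\frac1\lambda,\ (1-\beta)^2\left(\frac1\lambda+\frac4\eta\right)\right\}<1 .
\end{equation}
Solved for $\eta$, these are the two lower bounds in \cite[Theorem 4.3]{cui}, with the second made strict. Among the results below, only Theorem \ref{thm:noise} uses admissibility.

By the arithmetic-geometric mean inequality, the first condition in \eqref{eq:adm} gives $4\kappa\le q\eta$, that is, $\eta\ge5\kappa$. On the other hand, \cite[Lemma 4.1]{cui} bounds $F_k$ under the hypothesis
\[
\frac{\kappa\epsilon_1(\lambda-1)}{\lambda(\lambda^T-1)}>(\eta-\kappa)\sup_i\|\phi_i\|^2 .
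\]
Since $n\epsilon_1\le T\sup_i\|\phi_i\|^2$ and $\lambda^T-1\ge T(\lambda-1)$, this hypothesis forces $\eta<(1+1/n)\kappa$. Hence that lemma applies to no admissible tuning.

\section{Stability Analysis}\label{sec:stab}

\subsection{The Windup Threshold}

For a subspace $W$ of dimension $d$, let
\[
S_d(k)=\sum_{i=1}^d\log\sigma_i(F_k),\qquad X_W(k)=-\log\det(R_k|_W).
\]
Eigenvalue interlacing gives
\begin{equation}\label{eq:inter}
\log\det(F_k|_W)\le S_d(k),\qquad -d\log\|R_k\|\le X_W(k)\le S_d(k)\le d\log\|F_k\| .
\end{equation}
Lower bounds on $F_k$ will come from $R_k|_W$, and upper bounds from $F_k|_W$. The first lemma limits what one sample can do for a subspace.

\begin{lemma}\label{lem:lower}
Let $\dim W=d$ and $s_{W,k}=\phi_k^\top U(R_{k-1}|_W)^{-1}U^\top\phi_k$. Then
\[
X_W(k)-X_W(k-1)=d\log\lambda-h_{W,k},\qquad
h_{W,k}=\log\left(1+\frac{\kappa s_{W,k}}{1+q\eta s_k}\right).
\]
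With the increasing function $h(s)=\log\frac{1+\eta s}{1+q\eta s}$, we have
\[
0\le h_{W,k}\le h(s_k)<g,\qquad h_{W,k}\le\kappa\|F_{k-1}\|\,\|P_W\phi_k\|^2 .
\]
\end{lemma}

\begin{proof}
The identity follows by restricting \eqref{eq:R} to $W$ and taking determinants. We have $s_{W,k}=\max_{x\in W}(2x^\top\phi_k-x^\top R_{k-1}x)$. Enlarging $W$ to $\mathbb R^n$ gives $s_{W,k}\le s_k$. Using $R_{k-1}\ge\|F_{k-1}\|^{-1}I$ gives $s_{W,k}\le\|F_{k-1}\|\|P_W\phi_k\|^2$. Both bounds follow.
\end{proof}

The next lemma shows that the limit $g$ is almost attained on a leading eigenspace, provided that its eigenvalues are large and well separated from the others. Given $T$ and $\epsilon$, let
\begin{equation}\label{eq:C0}
C_0=\frac{T}{q\epsilon^2}\left(\frac{\lambda^T}{\eta}+q^{-T}\right).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $K\ge1$ and $1\le d\le n$. If $\sigma_d(F_{k+T})\ge K\max\{1,\sigma_{d+1}(F_{k+T})\}$, then
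\[
S_d(k+T)\le S_d(k)+dT\log\lambda-g\,\nu_d(k,T,\epsilon)+\frac{C_0}{K}.
\]
\end{lemma}

\begin{proof}
Let $W$ be spanned by the leading $d$ eigenvectors of $F_{k+T}$. Fix $i$ with $k<i\le k+T$, and write $F=F_{i-1}$, $\phi=\phi_i$, $s=s_i$. Put
\[
t=\min_{x\in W}(\phi-x)^\top F(\phi-x)=s-\phi^\top FU(F|_W)^{-1}U^\top F\phi\in[0,s].
\]
Restricting \eqref{eq:F} to $W$ and taking determinants, we obtain
\begin{equation}\label{eq:ratio}
\frac{\det(F_i|_W)}{\lambda^d\det(F|_W)}=1-\frac{\kappa(s-t)}{1+\eta s}=q+(1-q)\frac{1+\eta t}{1+\eta s}\le1 .
\end{equation}
Let $m=k+T-i+1\le T$. By \eqref{eq:step}, $\lambda^{-m}F_{k+T}\le F\le(\lambda q)^{-m}F_{k+T}$. Taking $x=P_W\phi$ in the definition of $t$, we get
\[
s\ge\lambda^{-m}\sigma_d(F_{k+T})\|P_W\phi\|^2,\qquad
t\le(\lambda q)^{-m}\sigma_{d+1}(F_{k+T})\|\phi\|^2 .
\]
If $\phi$ $\epsilon$-excites $W$, it follows that $1/s\le\lambda^T/(K\epsilon^2)$ and $t/s\le q^{-T}/(K\epsilon^2)$. The ratio in \eqref{eq:ratio} is then at most
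\[
q+\frac1{\eta s}+\frac ts\le q\exp\left(\frac{C_0}{TK}\right).
\]
Use this bound for $\nu_d(k,T,\epsilon)\le T$ of the indices and the bound $1$ for the others, and multiply. The result follows because $\log\det(F_{k+T}|_W)=S_d(k+T)$ and $\log\det(F_k|_W)\le S_d(k)$.
\end{proof}

The separation assumed in Lemma \ref{lem:gap} need not hold at any particular $d$. The following comparison lemma removes the assumption.

\begin{lemma}\label{lem:comp}
Fix $T$, $\epsilon$, $K\ge1$ and $k_0\ge0$, and let $k_j=k_0+jT$. Suppose that the numbers $b_1(j)\ge\dots\ge b_n(j)\ge0$ satisfy $b_n(0)\ge\log\|F_{k_0}\|$ and
\begin{equation}\label{eq:barrier}
\sum_{i=1}^d\left[b_i(j+1)-b_i(j)\right]\ge dT\log\lambda-g\,\nu_d(k_j,T,\epsilon)+\frac{C_0}{K}
\end{equation}
for all $1\le d\le n$ and $j\ge0$. Then, for all such $d$ and $j$,
\begin{equation}\label{eq:comp}
S_d(k_j)\le\sum_{i=1}^d\left[b_i(j)+(n+1-i)\log K\right].
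\end{equation}
In particular, for every regressor,
\begin{equation}\label{eq:Q}
\|F_{k_j}\|\le K^ne^{Q_j},\qquad
Q_{j+1}=\left(Q_j+T\log\lambda-g\,r(k_j,T,\epsilon)+\frac{C_0}{K}\right)^+,
\end{equation}
where $Q_0=\log^+\|F_{k_0}\|$.
\end{lemma}

\begin{proof}
Let $\psi_i(j)=\log\sigma_i(F_{k_j})-b_i(j)-(n+1-i)\log K$, and take as a Lyapunov function
\[
\Psi_j=\max_{0\le d\le n}\ \sum_{i=1}^d\psi_i(j)\ge0 .
\]
Inequality \eqref{eq:comp} says that $\Psi_j=0$, and this holds for $j=0$. Suppose that $\Psi_j=0$ and $\Psi_{j+1}>0$, and let $d\ge1$ attain the maximum in $\Psi_{j+1}$. Maximality gives $\psi_d(j+1)\ge0$, so $\sigma_d(F_{k_{j+1}})\ge K$. If $d<n$, it also gives $\psi_{d+1}(j+1)\le0$. Since $b_d\ge b_{d+1}$, we then have $\sigma_d(F_{k_{j+1}})\ge K\sigma_{d+1}(F_{k_{j+1}})$. Thus Lemma \ref{lem:gap} applies at this $d$. With \eqref{eq:barrier}, it yields
\[
\Psi_{j+1}=\sum_{i=1}^d\psi_i(j+1)\le\sum_{i=1}^d\psi_i(j)\le0,
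\]
a contradiction. For \eqref{eq:Q}, take $b_i(j)=Q_j$ for all $i$. This satisfies \eqref{eq:barrier} because $dr\le\nu_d$, and \eqref{eq:comp} with $d=1$ is the claim.
\end{proof}

\begin{remark}
The offsets $(n+1-i)\log K$ force a spectral gap at the maximizing index. Weighting volumes of different dimensions against each other in this manner is reminiscent of the height functions on lattices in \cite{emm}.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the regressor be bounded, with excitation rate $\rho$, and let $F_0>0$ be arbitrary. Then $\sup_k\|F_k\|<\infty$ if and only if
\begin{equation}\label{eq:main}
\lambda\left(1-\frac\kappa\eta\right)^{\rho}<1 .
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:main} reads $\log\lambda<g\rho$. If it holds, there are $T$, $\epsilon$, $k_0$ and $\delta>0$ such that $g\,r(k,T,\epsilon)\ge T\log\lambda+\delta$ for all $k\ge k_0$. With $K=\max\{1,C_0/\delta\}$, the sequence $Q_j$ in \eqref{eq:Q} is nonincreasing. So $F_{k_j}$ is bounded, and \eqref{eq:step} bounds $F_k$ at the remaining times.

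Conversely, let $F_k$ be bounded. By \eqref{eq:Rbound}, some $M\ge1$ bounds $\|F_k\|$, $\|R_k\|$ and $\|\phi_k\|^2$ for all $k$. Let $\dim W=d$. Then $|X_W(k)|\le d\log M$ by \eqref{eq:inter}. Lemma \ref{lem:lower} gives $h_{W,i}\le g':=h(M^2)<g$ for all $i$, and $h_{W,i}\le\kappa M^2\epsilon^2$ if $\phi_i$ does not $\epsilon$-excite $W$. Summing over a window, with $W$ attaining $\nu_d(k,T,\epsilon)$, we get
\[
dT\log\lambda-g'\nu_d(k,T,\epsilon)-T\kappa M^2\epsilon^2\le2d\log M .
\]
Dividing by $dT$ and minimizing over $d$ gives
\[
g'\,\frac{r(k,T,\epsilon)}{T}\ge\log\lambda-\frac{2\log M}{T}-\kappa M^2\epsilon^2
\]
for all $k$, $T$ and $\epsilon$. Hence $g'\rho\ge\log\lambda>0$. Since $g>g'$, we conclude that $g\rho>\log\lambda$.
\end{proof}

\begin{remark}\label{rem:dim}
Since $\rho\le1/n$, every bounded regressor causes windup when $\lambda^nq\ge1$. An admissible tuning has $q\ge4/5$, so it can avoid windup only if $\lambda^n<5/4$.
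\end{remark}

\subsection{Sharp Bounds Under Persistent Excitation}

We first relate Definitions \ref{def:pe} and \ref{def:rho}.

\begin{lemma}\label{lem:pe}
If the regressor is PE with window $T$ and $\epsilon^2=\epsilon_1/(T\max\{1,\epsilon_2\})$, then $r(k,T,\epsilon)\ge1$ for all $k$, and so $\rho\ge1/T$. A bounded regressor is PE with some window if and only if $\rho>0$.
\end{lemma}

\begin{proof}
Suppose that fewer than $d$ samples in a window $\epsilon$-excite a subspace $W$ of dimension $d$. Choose a unit vector $x\in W$ orthogonal to those samples. Since $\|\phi_i\|^2\le\epsilon_2$, every other sample in the window has $(x^\top\phi_i)^2<\epsilon_1/T$. This contradicts Definition \ref{def:pe}.

Conversely, if $\rho>0$, there are $T$, $\epsilon$ and $k_0$ with $\nu_1(k,T,\epsilon)\ge1$ for $k\ge k_0$. Then $\sum_{i=k+1}^{k+T}\phi_i\phi_i^\top\ge\epsilon^2I$ for these $k$, which gives PE with window $k_0+T$.
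\end{proof}

The next theorem describes the worst case among regressors with a given window.

\begin{theorem}\label{thm:pe}
Let $T\ge n$ and $\delta=-\log(\lambda^Tq)$.
\begin{enumerate}
\item[(i)] Every regressor that is PE with window $T$ satisfies
\[
\limsup_{k\to\infty}\|F_k\|\le C\delta^{-n}\quad\text{if }\delta>0,\qquad
\|F_k\|=O\!\left(k^ne^{|\delta|k/T}\right)\quad\text{if }\delta\le0,
\]
where $C$ depends only on $n,T,\epsilon_1,\epsilon_2,\kappa,\eta$.
\item[(ii)] There is $c>0$, depending only on $n,\kappa,\eta$, with the following property. For every $\lambda$ and $F_0$ there is a PE regressor with window $T$, and with $\epsilon_1,\epsilon_2$ depending only on $n$, such that
\[
\begin{array}{ll}
\limsup_k\|F_k\|\ge(c/\delta)^n&\text{if }0<\delta<c,\\[2pt]
\limsup_kk^{-n}\|F_k\|>0&\text{if }\delta=0,\\[2pt]
\lim_kk^{-1}\log\|F_k\|=|\delta|/T&\text{if }\delta<0 .
\end{array}
\]
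\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\epsilon$ from Lemma \ref{lem:pe} and $k_0=0$. Then $Q_{j+1}\le(Q_j-\delta+C_0/K)^+$ in \eqref{eq:Q}. If $\delta>0$, choose $K=\max\{1,2C_0/\delta\}$. Then $Q_j=0$ for large $j$, so $\limsup_k\|F_k\|\le\lambda^TK^n$. Since $\lambda^T<1/q$ and $\delta<g$, this is at most $C\delta^{-n}$. If $\delta\le0$, fix $j\ge1$ and choose $K=j$. This gives $\|F_{jT}\|\le j^n\exp(Q_0+j|\delta|+C_0)$, and \eqref{eq:step} covers the remaining times.

(ii) Let $e_1,\dots,e_n$ be the standard basis. For $j\ge0$ define
\[
\phi_{jT+d}=\begin{cases}e_d+\tau_{j,d}\,e_{d+1},&1\le d<n,\\ e_n,&d=n,\\ 0,&n<d\le T,\end{cases}
\]
with signs $\tau_{j,d}=\pm1$ chosen below. The nonzero samples in any window of length $T$ are, up to order, the columns of one of $2^{n-1}$ unit triangular matrices. So the regressor is PE as stated. Let $W_d=\operatorname{span}(e_1,\dots,e_d)$. In each block of $T$ samples, only the first $d$ have a nonzero projection on $W_d$.

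If $\delta<0$, Lemma \ref{lem:lower} gives $X_{W_1}(jT)\ge X_{W_1}(0)+j|\delta|$ for any signs. The claim follows from \eqref{eq:inter}, \eqref{eq:step} and (i).

Now let $\delta\ge0$, so that $\lambda q\le1$. Factor $R_k=L\operatorname{diag}(D_1,\dots,D_n)L^\top$ with $L$ unit lower triangular. Set $D_{n+1}=1$ and $\omega_d(k)=D_d/D_{d+1}$. The pivot $D_d=\min\{x^\top R_kx:x\in e_d+W_{d-1}\}$ is monotone in $R_k$. By \eqref{eq:step}, it changes in one step by a factor in $[\lambda^{-1},(\lambda q)^{-1}]$. Therefore
\begin{equation}\label{eq:omega}
\omega_d(k)\ge q\,\omega_d(k-1),\qquad\prod_{d=1}^n\omega_d(k)=e_1^\top R_ke_1\ge\|F_k\|^{-1}.
\end{equation}

Let $k=jT+d$ with $1\le d\le n$, and use the factors of $R_{k-1}$. Then $s_k=\sum_m(L^{-1}\phi_k)_m^2/D_m$, $(L^{-1}\phi_k)_d=1$, and $s_{W_d,k}=1/D_d$. For $d<n$ we have $(L^{-1}\phi_k)_{d+1}=\tau_{j,d}-L_{d+1,d}$. Choose the sign so that this has modulus at least $1$. With $c_0=\min\{1,q\eta\}$, we obtain
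\[
1+q\eta s_k\ge\frac{q\eta}{D_d}+\frac{c_0}{D_{d+1}},
\]
which also holds for $d=n$. Since $\omega_d(k-1)\ge q^n\omega_d(jT)$, it follows that
\[
h_{W_d,k}\le\log\left(1+\frac{\kappa}{q\eta+c_0q^n\omega_d(jT)}\right)\le g-c_1\min\{1,\omega_d(jT)\}
\]
for some $c_1=c_1(n,\kappa,\eta)>0$. The last step holds because the middle expression is a convex, strictly decreasing function of $\omega_d(jT)$ that equals $g$ at $0$.

The other $d-1$ samples of the block that have a nonzero projection on $W_d$ contribute at most $g$ each. Let $Z_j=\sum_{d=1}^nX_{W_d}(jT)$. By \eqref{eq:omega}, some $\omega_d(jT)$ is at least $\|F_{jT}\|^{-1/n}$. Lemma \ref{lem:lower} and \eqref{eq:inter} now give
\begin{equation}\label{eq:Z}
Z_{j+1}-Z_j\ge c_1\min\{1,\|F_{jT}\|^{-1/n}\}-n^2\delta,\qquad Z_j\le n^2\log^+\|F_{jT}\| .
\end{equation}
Put $c=c_1/n^2$. If $0<\delta<c$, then $Z_j$ is bounded above by (i). Hence $\liminf_j\min\{1,\|F_{jT}\|^{-1/n}\}\le\delta/c<1$, which proves the claim. If $\delta=0$, then (i) and \eqref{eq:Z} give
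\[
\sum_{j\le J}\min\{1,\|F_{jT}\|^{-1/n}\}=O(\log J).
\]
This is impossible if $\|F_{jT}\|=o(j^n)$.
\end{proof}

\begin{remark}
Thus PE with window $T$ guarantees a bounded learning rate if and only if $\lambda^T(1-\kappa/\eta)<1$. The levels $\epsilon_1,\epsilon_2$ enter only the size of the bound. As $\eta\downarrow\kappa$ the restriction on $T$ disappears, in agreement with the result for RLS.
\end{remark}

\subsection{Random Regressors}

In this subsection $(\phi_k)$ is stationary and ergodic, with $\E\log^+\|\phi_1\|<\infty$, and $F_0$ is deterministic. The regressor need not be bounded. Let
\[
m_0=0,\qquad m_d=\min_{\dim W=d}\Pr(P_W\phi_1\ne0).
\]
The minimum exists because the probability is lower semicontinuous in $W$, by Fatou's lemma. Let $\hat m$ be the greatest convex minorant of $d\mapsto m_d$ on $\{0,\dots,n\}$, and let $\rho_i=\hat m_i-\hat m_{i-1}$ be its slopes. Then $\rho_1\le\dots\le\rho_n$ and $\rho_1=\min_dm_d/d$. This is a Harder--Narasimhan polygon in the style of \cite{grayson}, although none of that theory is needed here. The following lemma reduces the minimum over subspaces to a finite one.

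\begin{lemma}\label{lem:net}
For every $\alpha>0$ there are $\epsilon>0$ and finite families $\mathcal A_1,\dots,\mathcal A_n$ of Borel sets such that $\Pr(\phi_1\in A)\ge m_d-\alpha$ for $A\in\mathcal A_d$, and, for all $k$, $T$ and $d$,
\[
\nu_d(k,T,\epsilon)\ge\min_{A\in\mathcal A_d}\#\{i:\ k<i\le k+T,\ \phi_i\in A\}.
\]
\end{lemma}

\begin{proof}
For each $W$ of dimension $d$, choose $\epsilon_W>0$ so that the set
\[
A_W=\{x:\|P_Wx\|\ge2\epsilon_W\max\{1,\|x\|\}\}
\]
has probability at least $m_d-\alpha$. If $\|P_{W'}-P_W\|<\epsilon_W$, every element of $A_W$ $\epsilon_W$-excites $W'$. Finitely many of these neighborhoods cover the compact set of $d$-dimensional subspaces. Take the corresponding sets $A_W$, and let $\epsilon$ be the smallest $\epsilon_W$ used for any $d$.
\end{proof}

\begin{theorem}\label{thm:spec}
Almost surely, for $i=1,\dots,n$,
\[
\lim_{k\to\infty}\sigma_i(F_k)^{1/k}=\max\left\{1,\ \lambda\left(1-\frac\kappa\eta\right)^{\rho_i}\right\}.
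\]
\end{theorem}

\begin{proof}
Let $\gamma_i=\log\lambda-g\rho_i$, which is nonincreasing in $i$. It suffices to show that $S_d(k)/k\to\sum_{i\le d}\gamma_i^+$ almost surely for every $d$.

For the lower bound, let $f(d)=\liminf_kS_d(k)/k$, with $f(0)=0$. It is finite by \eqref{eq:step}. Apply Lemma \ref{lem:lower} to a subspace attaining $m_d$. With \eqref{eq:inter} and the ergodic theorem, this gives $f(d)\ge d\log\lambda-gm_d$. Each $S_d(k)$ is concave in $d$, so $f$ is concave. Hence $(d\log\lambda-f(d))/g$ is a convex minorant of $m$, and
\[
f(d)\ge d\log\lambda-g\hat m_d=\sum_{i\le d}\gamma_i .
\]
By the Borel--Cantelli lemma, $\log^+\|\phi_k\|=o(k)$. Then \eqref{eq:Rbound} gives $\liminf_kk^{-1}\log\sigma_n(F_k)\ge0$, so $f$ is nondecreasing. Therefore $f(d)\ge\max_{0\le d'\le d}\sum_{i\le d'}\gamma_i=\sum_{i\le d}\gamma_i^+$.

For the upper bound, fix $\alpha>0$ and $T$, and take $\epsilon$ from Lemma \ref{lem:net}. Let $k_0=0$, $K=\max\{1,C_0\}$, and
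\[
\xi_j=1+g\max_d\left(Tm_d-\nu_d(jT,T,\epsilon)\right)^+,\qquad
b_i(j)=\log^+\|F_0\|+jT\gamma_i^++\sum_{l=0}^{j-1}\xi_l .
\]
Condition \eqref{eq:barrier} holds, because its left side is at least
\[
T\sum_{i\le d}\gamma_i+\xi_j\ge dT\log\lambda-gTm_d+\xi_j\ge dT\log\lambda-g\nu_d(jT,T,\epsilon)+1 .
\]
The sequence $\xi_j$ is bounded and stationary, so its averages converge almost surely to a random variable $\bar\xi$ with $\E\bar\xi=\E\xi_0$. By \eqref{eq:comp}, \eqref{eq:step} and the lower bound,
\[
0\le\limsup_k\frac{S_d(k)}k-\sum_{i\le d}\gamma_i^+\le\frac{d\,\bar\xi}{T}.
\]
Lemma \ref{lem:net}, the ergodic theorem and bounded convergence give $\limsup_{T\to\infty}\E\xi_0/T\le g\alpha$. The middle term above does not depend on $T$ or $\alpha$. Its expectation is therefore zero, and it vanishes almost surely.
\end{proof}

The exponents depend only on the law of a single sample. For independent samples, the same numbers $m_d$ determine which moments are bounded.

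\begin{theorem}\label{thm:mom}
Suppose in addition that the $\phi_k$ are independent, and let $p>0$. Then $\sup_k\E\|F_k\|^p<\infty$ if and only if
\[
\Lambda(p):=\lambda^p\max_{1\le d\le n}\left(1-m_d+m_d\,q^{p/d}\right)<1 .
\]
\end{theorem}

\begin{proof}
Let $\Lambda(p)<1$. Choose $\alpha>0$ with $\Lambda(p)+\alpha\lambda^p<1$, and apply Lemma \ref{lem:net}. Let $J$ be the total number of sets in the families, which does not depend on $T$. We have
\[
q^{p\,r(0,T,\epsilon)}\le\sum_{d=1}^n\sum_{A\in\mathcal A_d}q^{(p/d)\#\{i\le T:\ \phi_i\in A\}} .
\]
Take $k_0=0$ and $K=\max\{1,C_0\}$. By independence,
\[
\mu:=\E\exp\left(p\left[T\log\lambda-g\,r(0,T,\epsilon)+C_0/K\right]\right)\le e^pJ\left(\Lambda(p)+\alpha\lambda^p\right)^T .
\]
Fix $T$ so large that $\mu<1$. In \eqref{eq:Q}, $Q_j$ is independent of $r(jT,T,\epsilon)$, so $\E e^{pQ_{j+1}}\le1+\mu\,\E e^{pQ_j}$. Thus $\E e^{pQ_j}$ is bounded. By \eqref{eq:Q} and \eqref{eq:step}, so is $\E\|F_k\|^p$.

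Now let $\Lambda(p)\ge1$. Let $d$ attain the maximum and let $W$ attain $m_d$. Put $Y_k=\exp(pX_W(k)/d)\le\|F_k\|^p$, and let $\chi_k$ be the indicator of $P_W\phi_k\neq0$. By Lemma \ref{lem:lower},
\begin{equation}\label{eq:Y}
Y_k=\lambda^pe^{-ph_{W,k}/d}\,Y_{k-1}\ge\lambda^pq^{p\chi_k/d}\,Y_{k-1}.
\end{equation}
If $m_d=0$, then $Y_k=\lambda^{pk}Y_0$ and we are done. Otherwise, suppose that $\E\|F_k\|^p$ is bounded. Then $\|F_k\|$ is bounded in probability. So is $\|R_k\|$, because the sum in \eqref{eq:Rbound} has the law of $\sum_{i\le k}\lambda^{-i}\|\phi_i\|^2$, which converges almost surely. By independence, for large $M$ the event
\[
\|F_{k-1}\|\le M,\qquad\|R_{k-1}\|\le M,\qquad\|\phi_k\|^2\le M,\qquad\chi_k=1
\]
has probability bounded away from zero, uniformly in $k$. On this event the two sides of the inequality in \eqref{eq:Y} differ by at least $M^{-p}(e^{-ph(M^2)/d}-q^{p/d})>0$. Hence $\E Y_k\ge\Lambda(p)\,\E Y_{k-1}+c'$ for a constant $c'>0$. So $\E Y_k\to\infty$, a contradiction.
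\end{proof}

\begin{remark}
Moment thresholds are classical for linear random recursions \cite{kesten}, where in the matrix case they are defined by a limit of matrix products. The recursion \eqref{eq:F} is nonlinear and its matrices do not commute, yet its threshold is explicit in every dimension.
\end{remark}

\begin{remark}\label{rem:avg}
Averaging \eqref{eq:R} leads to the M-estimating equation
\[
(\lambda-1)R=\E\,\frac{\kappa\phi_1\phi_1^\top}{1+q\eta\,\phi_1^\top R^{-1}\phi_1}.
\]
The subspace condition of \cite{kent} for this equation reads $\lambda<1+\rho_1(q^{-1}-1)$. By Theorem \ref{thm:spec}, $F_k$ grows exponentially as soon as $\lambda>q^{-\rho_1}$. For $0<\rho_1<1$ the second bound is strictly smaller, so the averaged model misses a whole interval of unstable tunings.
\end{remark}

\subsection{Robustness To Disturbances}

We finally turn to the parameter estimates. Let
\begin{align*}
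\mathcal E_k^2&=\|\vartheta_k-\theta^*\|^2+\|\theta_k-\vartheta_k\|^2,\\
V_k&=(\vartheta_k-\theta^*)^\top R_{k-1}(\vartheta_k-\theta^*)+(\theta_k-\vartheta_k)^\top R_{k-1}(\theta_k-\vartheta_k).
\end{align*}
The function $V_k$ and its decrease without disturbances are due to \cite{cui}. We include a short derivation for completeness.

\begin{theorem}\label{thm:noise}
Let the tuning be admissible, and let the regressor be bounded with excitation rate $\rho$.
\begin{enumerate}
\item[(i)] For every bounded disturbance and all $k\ge1$,
\begin{equation}\label{eq:iss}
\mathcal E_k\le\|F_{k-1}\|^{1/2}\left(a^{(k-1)/2}\sqrt{V_1}+\frac{\sqrt{\lambda/(2\eta)}}{1-\sqrt a}\,\sup_i|w_i|\right).
\end{equation}
In particular, if $\lambda q^\rho<1$, the tuner is exponentially input-to-state stable.
\item[(ii)] If $\lambda q^\rho\ge1$, there are times $t_j$ with $t_{j+1}-t_j\to\infty$, and replacements of the samples $\phi_{t_j}$ by vectors of norm at most $4^{-j}$, with the following properties. The excitation rate is unchanged. The disturbance equal to $2^{-j}$ at time $t_j$, and to $0$ at all other times, makes $\theta_k$ unbounded for all initial estimates.
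\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x=\vartheta_k-\theta^*$, $z=(1-\beta)(\theta_k-\vartheta_k)$, $\hat x=\phi_k^\top x$, $\hat z=\phi_k^\top z$ and $\Gamma_k=F_k\phi_k/\N_k$. Then
\[
\vartheta_{k+1}-\theta^*=x-\Gamma_k(\hat x+\hat z-w_k),\qquad
\theta_{k+1}-\vartheta_{k+1}=z+\Gamma_k(\hat x+\hat z-w_k).
\]
First let $w_k=0$. We use \eqref{eq:R} and \eqref{eq:adm}, together with the bounds $1+q\eta s_k\ge q\N_k$, $\phi_k^\top F_k\phi_k\le\lambda s_k\le\lambda\N_k/\eta$ and $\hat z^2\le s_k\,z^\top R_{k-1}z$. They give
\begin{align*}
V_{k+1}&=x^\top R_kx+z^\top R_kz-\frac{2(\hat x^2-\hat z^2)}{\N_k}+\frac{2\phi_k^\top F_k\phi_k}{\N_k^2}(\hat x+\hat z)^2\\
&\le\frac{x^\top R_{k-1}x+z^\top R_{k-1}z}{\lambda}+\frac1{\N_k}\left[\left(\frac\kappa{\lambda q}+\frac{4\lambda}\eta\right)(\hat x^2+\hat z^2)-2\hat x^2+2\hat z^2\right]\\
&\le\frac1\lambda\,x^\top R_{k-1}x+\left(\frac1\lambda+\frac4\eta\right)z^\top R_{k-1}z\ \le\ aV_k .
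\end{align*}
The disturbance adds $(\Gamma_kw_k,-\Gamma_kw_k)$ to the state. In the norm defined by $V_{k+1}$, this vector has squared length
\[
2w_k^2\,\Gamma_k^\top R_k\Gamma_k\le\frac{2\lambda s_kw_k^2}{(1+\eta s_k)^2}\le\frac{\lambda w_k^2}{2\eta}.
\]
Thus $\sqrt{V_{k+1}}\le\sqrt{aV_k}+\sqrt{\lambda/(2\eta)}\,|w_k|$. Iterating and using $\mathcal E_k^2\le\|F_{k-1}\|V_k$ gives \eqref{eq:iss}. If $\lambda q^\rho<1$, then $F_k$ and $R_k$ are bounded by Theorem \ref{thm:main} and \eqref{eq:Rbound}, so $V_k$ is uniformly equivalent to $\mathcal E_k^2$.

(ii) Let $t_0=0$, and suppose that $j-1$ samples have been replaced. This does not change $\rho$, so the learning rate is still unbounded by Theorem \ref{thm:main}. Choose $t_j\ge t_{j-1}+j$ with $\sigma:=\|F_{t_j-1}\|\ge16^j$. Replace $\phi_{t_j}$ by $\sigma^{-1/2}v$, where $v$ is a leading unit eigenvector of $F_{t_j-1}$. Then $s_{t_j}=1$ and $\|\Gamma_{t_j}\|\ge\lambda q\sqrt\sigma/(1+\eta)$.

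After all the replacements, every sufficiently late window of length $T$ contains at most one new sample. So $\liminf_kr(k,T,\epsilon)$ changes by at most $1$. Since $T$ may be taken arbitrarily large in \eqref{eq:rho}, the rate $\rho$ is unchanged.

Suppose that $\|\theta_k-\theta^*\|\le B$ for all $k$. Then $\vartheta_k$ is bounded by \eqref{eq:theta}. But \eqref{eq:vartheta} gives
\[
\|\vartheta_{t_j+1}-\vartheta_{t_j}\|=\|\Gamma_{t_j}\|\,\left|2^{-j}-\phi_{t_j}^\top(\theta_{t_j+1}-\theta^*)\right|\ge\frac{\lambda q}{1+\eta}\left(2^j-B\right)\to\infty,
\]
a contradiction.
\end{proof}

\begin{remark}
By Lemma \ref{lem:pe}, the modified regressor in (ii) is PE whenever the original one is. So PE does not make the HT robust, even to summable disturbances. Part (ii) is a worst-case statement about the model \eqref{eq:model}. It does not say that the estimates diverge for every regressor that causes windup.
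\end{remark}

\begin{remark}
Windup can be invisible in the parameter error when there is no disturbance. If $a=1/\lambda$ and the regressor is PE with window $T$, then \eqref{eq:iss} and Theorem \ref{thm:pe} give $\mathcal E_k^2=O(k^n\max\{\lambda^{-1},q^{1/T}\}^k)$ on both sides of the threshold.
\end{remark}

\section{Numerical Examples}\label{sec:num}

The numbers in this section are evaluations of the formulas above, and no simulation is involved. We use the admissible tuning $\lambda=1.01$, $\kappa=0.7$, $\eta=3.6$, $\beta=0.6$ of \cite[Section 5.1]{cui}. Then $q=29/36$, and condition \eqref{eq:main} becomes
\[
\frac1\rho<\frac{\log(36/29)}{\log1.01}\approx21.73 .
\]
By Remark \ref{rem:dim}, with $22$ or more parameters this tuning winds up for every bounded regressor.

\subsection{Windup Under Persistent Excitation}

The plant in \cite{cui} has transfer function $B(z)/A(z)$, where
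\[
B(z)=-0.6213z+0.5839,\qquad A(z)=z^2-1.8403z+0.8591,
\]
and its regressor is $\phi_k=[y_{k-1},y_{k-2},u_{k-1},u_{k-2}]^\top$. The roots of $A$ are nonreal and lie inside the unit circle, so the plant is stable and $A,B$ are coprime.

Let the input be periodic, with exactly $H\ge4$ nonzero complex Fourier components. Suppose that $v^\top\phi_k$ vanishes at $H$ consecutive times in steady state. By invertibility of the Vandermonde matrix, each of its Fourier components vanishes. The polynomial $(v_1z+v_2)B(z)+(v_3z+v_4)A(z)$ has degree at most $3$ and then has $H$ roots, so it is zero. Coprimeness gives $v=0$. The steady-state regressor is therefore PE with window $H$, and so is the actual regressor after a finite time. Lemma \ref{lem:pe} gives $\rho\ge1/H$.

The input in \cite[Section 5.1]{cui} is a constant plus three sinusoids, so $H=7$. By Theorem \ref{thm:main}, the learning rate in that experiment is bounded.

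Now apply a square wave that changes sign every $H\ge4$ samples. Its Fourier components lie at the $H$ roots of $z^H=-1$ and are all nonzero, so $\rho\ge1/H$. The line spanned by $[0,0,1,-1]^\top$ is excited once in every $H$ samples, so $\rho=1/H$. Hence, for any amplitude and any $F_0$,
\[
\sup_k\|F_k\|<\infty\quad\text{if and only if}\quad H\le21 .
\]
For $H=50$, Lemma \ref{lem:lower} gives a growth exponent of at least $\log\lambda-g/50\approx0.0056$, which is a factor of more than $10^{24}$ per $10^4$ samples. The regressor is PE for every $H\ge4$, so RLS with any forgetting factor has a bounded covariance on the same data.

\subsection{Intermittent Features}

Let the regressors be independent copies of $[\zeta_1,\chi\zeta_2,\chi\zeta_3]^\top$. Here the $\zeta_i$ are independent standard Gaussian variables, and $\chi\in\{0,1\}$ is an independent switch with $\Pr(\chi=1)=\pi\le2/3$. Then $m_1=m_2=\pi$ and $m_3=1$, so
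\[
(\rho_1,\rho_2,\rho_3)=\left(\frac\pi2,\ \frac\pi2,\ 1-\pi\right).
\]
By Theorem \ref{thm:spec}, two eigenvalues of $F_k$ grow exponentially exactly when $\pi<2\log\lambda/g\approx0.0920$. Testing single directions, as one does for PE, would give only half this value. By Theorem \ref{thm:mom}, $\E\|F_k\|$ is bounded exactly when $\pi>(1-\lambda^{-1})/(1-\sqrt q)\approx0.0966$. Between these two values all growth exponents are zero, but the mean of the learning rate is unbounded.

\section{Conclusion}\label{sec:con}

The normalization used to accommodate momentum in the HT changes the excitation that its learning rate needs. For bounded regressors, the condition $\rho>0$ of RLS with forgetting is replaced by $\lambda(1-\kappa/\eta)^\rho<1$, which is necessary and sufficient. For a regressor with PE window $T$, this gives the design rule $\lambda<(1-\kappa/\eta)^{-1/T}$, and the rule cannot be improved. One comparison lemma also gives the sharp growth orders, the growth exponents for ergodic regressors and the moment threshold for independent ones. It remains open to describe the individual regressors beyond the threshold for which the estimates stay bounded under every bounded disturbance.

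\end{document}
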